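# MAXIMIN EFFICIENCY OF REGRESSION LOSSES UNDER SCALE MIXTURES, AND THE $L_{1/2}$ ESTIMATOR

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask how efficient one fixed loss function can be in linear regression when the error density is an unknown scale mixture of a smooth symmetric unimodal kernel, with scales between 1 and $R$. As $R\to\infty$, the best worst-case asymptotic efficiency of an M-estimator is equivalent to an explicit multiple of $1/\log R$. For the normal kernel the multiple is $\pi^{-1/2}\Gamma(3/4)^2(1+\frac32\log 2)$. It is attained by splicing two $L_p$ losses whose exponents tend to $1/2$. Convex losses guarantee only $O(1/R)$, and choosing $p$ with full knowledge of the density improves the worst case by at most a constant factor. The main tool is a sharp bound on the Fisher information of a scale mixture. We also give a finite-sample bound for the $L_{1/2}$ estimator under independent symmetric unimodal errors of unrestricted scales and a nondegenerate subexponential design. Under a further small-ball condition, reweighted least squares attains this bound up to a constant from any starting value.

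*Key words and phrases:* Fisher information, heteroscedasticity, $L_p$ estimator, maximin efficiency, regression, scale mixture.

## 1. Introduction

Suppose that

$$Y_i=Z_i^{\mathrm T}\beta_0+U_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\beta_0\in\mathbb R^d$ is unknown, the $Z_i$ are independent and identically distributed, and the errors $U_i$ are independent of each other and of the $Z_i$. For $p>0$, let $\hat\beta(p)$ minimize $C_p(\beta)=\sum_i|Y_i-Z_i^{\mathrm T}\beta|^p$.

Lai and Lee (2005, 2008) showed that the best $p$ depends on the shape of the error density $f$ at the origin, and they proposed selecting it by the bootstrap. One exponent stands apart in their classification. Suppose that $f$ has a peak with $f(0)-f(u)\sim\gamma_0|u|^q$. The optimal rate is attained by $p>1/2$ if $q>1/2$, and by $p<1/2$ if $q<1/2$. An exponent on the wrong side loses a power of $n$. The exponent $1/2$ loses at most a logarithm on either side, and it is ratewise efficient at poles.

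This suggests a question. If a single loss must serve for a large family of peaked densities, which loss should it be, and how much efficiency does it give up? We answer it for scale mixtures, which have been a standard model for observations of unequal quality since Tukey (1960).

Huber (1964) found the loss of minimax variance over a contamination neighbourhood. Our criterion, maximin efficiency, goes back to work of Gastwirth (1966) and Birnbaum and Laska (1967) on rank and linear procedures. Later authors let the loss depend on the data. Arcones (2005) selects $p>1$, Feng, Kao, Xu and Samworth (2024) estimate the best convex loss, and the estimators of Stone (1975) and Bickel (1982) are fully efficient for each fixed regular density. Finite-sample guarantees are given by Gupta, Lee and Price (2023), Compton and Valiant (2024, 2025) and Compton and Schramm (2026), whose procedures estimate a score or search over scales. To our knowledge, the maximin problem over all scale mixtures has not been solved, and the $L_{1/2}$ estimator has not been analysed under unrestricted heteroscedasticity.

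Section 2 gives a sharp information inequality and solves the maximin problem to first order as the range of scales grows. Section 3 bounds the error of $\hat\beta(1/2)$ in finite samples, for symmetric unimodal errors of arbitrary scales. Section 4 treats computation, and Section 5 concludes. All proofs are in the Appendix.

## 2. Maximin Efficiency

Write $I(f)=\int f'^2/f$. Fix a kernel $k$ satisfying the following condition.

(A0) $k$ is a positive, continuous, even density. On $(0,\infty)$ it is nonincreasing with a bounded continuous derivative, and $I(k)<\infty$.

The normal, Laplace, logistic and Student densities qualify. A scale mixture of $k$ has the form $f(u)=\mathbb E\{\sigma^{-1}k(u/\sigma)\}$ for a random $\sigma>0$.

**Theorem 1.** *Assume* (A0) *and* $\mathbb E\sigma^{-3/2}<\infty$. *Then*

$$I(f)\le I(k)\,\frac{(\mathbb E\sigma^{-3/2})^2}{\mathbb E\sigma^{-1}},\tag{2.1}$$

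*with equality if $\sigma$ is constant.*

The usual bound, obtained from convexity, is $I(k)\,\mathbb E\sigma^{-2}$; see Cohen (1968) and Eskenazis and Gavalakis (2023). By the Cauchy–Schwarz inequality, (2.1) is never worse, and it can be finite when the convexity bound is infinite.

For an odd score function $\psi$, define

$$\mathrm{eff}(\psi,f)=\frac{(\int\psi f')^2}{I(f)\int\psi^2f},$$

with value 0 if $\int\psi^2f$ is zero or infinite. This is the usual asymptotic efficiency of the M-estimator with score $\psi$, namely the ratio of the Cramér–Rao bound to the sandwich variance. Let $\mathrm{eff}_R(\psi)$ be its infimum over all mixtures with $1\le\sigma\le R$. The $L_p$ score is $\psi_p(u)=\mathrm{sgn}(u)|u|^{p-1}$. Its efficiency is 0 for $p\le1/2$.

Put $\Lambda=\log R$ and

$$\kappa=\frac{2\{\int_0^\infty u^{-1/2}|k'(u)|\,du\}^2}{k(0)I(k)},\qquad \gamma=\frac{k(0)I(k)}{\int k'^2}>1,\qquad\lambda=1+\log\gamma .$$

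Define

$$\psi_R^*(u)=\frac{u}{\max(|u|,1/\Lambda)^{3/2}}\;\max\big(1,|u|R^{-1/\lambda}\big)^{\lambda/(2\Lambda)}.\tag{2.2}$$

Apart from a short quadratic piece at the origin, this corresponds to the $L_{1/2}$ loss up to $|u|=R^{1/\lambda}$, and to the $L_p$ loss with $p=1/2+\lambda/(2\Lambda)$ beyond that point.

**Theorem 2.** *Assume* (A0).

(i) *As $R\to\infty$, both $\Lambda\sup_\psi\mathrm{eff}_R(\psi)$ and $\Lambda\,\mathrm{eff}_R(\psi_R^*)$ converge to $\kappa(1+\log\gamma)$. The supremum is over all odd measurable functions.*

(ii) *If $R\to\infty$ and $(2p-1)\Lambda\to x\in(0,\infty)$, then*

$$\Lambda\,\mathrm{eff}_R(\psi_p)\to\kappa\,x\min(1,\gamma e^{-x}).$$

*Moreover, $\Lambda\sup_p\mathrm{eff}_R(\psi_p)$ converges to the maximum of this limit over $x$.*

(iii) *For $R\ge1$, let $f_R$ be the mixture proportional to $k(u)+k(u/R)$. For $1/2<p\le1$,*

$$R^{1-2p}\,\mathrm{eff}(\psi_p,k)\le\mathrm{eff}_R(\psi_p)\le\mathrm{eff}(\psi_p,f_R)\le8\gamma R^{1-2p}\,\mathrm{eff}(\psi_p,k).$$

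*For every nondecreasing odd $\psi$, $\mathrm{eff}(\psi,f_R)\le8\gamma/R$. Consequently $\sup_p\mathrm{eff}(\psi_p,f_R)=O(1/\Lambda)$.*

For the normal kernel, $\kappa=\pi^{-1/2}\Gamma(3/4)^2$ and $\gamma=2^{3/2}>e$. This gives the following.

**Corollary 1.** *For normal scale mixtures, as $R\to\infty$,*

$$\sup_\psi\mathrm{eff}_R(\psi)\sim\frac{\Gamma(3/4)^2(1+\frac32\log2)}{\sqrt\pi\,\log R},\qquad \sup_p\mathrm{eff}_R(\psi_p)\sim\frac{\Gamma(3/4)^2\,\frac32\log2}{\sqrt\pi\,\log R}.$$

*The second value is attained asymptotically by $p=1/2+(3\log2)/(4\log R)$.*

The two constants are about $1.73$ and $0.88$. Thus the one-parameter $L_p$ family comes within a factor of two of the best of all losses.

The exponent has a simple explanation. Against a wide background component, the variance of a score is essentially $\int\psi^2\,du$. A narrow component is exploited only by the part of this integral that lies at its own scale. The integral must therefore be shared among about $\log R$ scales, which leads to $\psi(u)^2\approx1/|u|$.

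Part (iii) bears on the selection of $p$. One contaminated density holds every $L_p$ estimator to efficiency $O(1/\log R)$. Even an oracle choice of $p$ therefore gains only a constant factor, in the worst case, over a suitable exponent near $1/2$ chosen in advance.

## 3. $L_{1/2}$ Estimation: Finite-Sample Theory

Asymptotic efficiency lets $n\to\infty$ with $f$ fixed. We now fix $n$, remove all restrictions on the scales, and allow the errors to have different distributions.

(A1) There is $K\ge1$ such that, for every unit vector $\theta$ and $x>0$, $\mathbb P(|Z_1^{\mathrm T}\theta|>x)\le Ke^{-x/K}$ and $\mathbb P(|Z_1^{\mathrm T}\theta|\ge1/K)\ge1/K$.

(A2) Each $U_i$ is symmetric and unimodal about 0, possibly with an atom at 0.

By Khintchine's representation, (A2) allows us to write $U_i=S_iW_i$, where $S_i\ge0$, $W_i$ is uniform on $[-1,1]$, and all these variables are independent. For $s>0$, put

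$$N(s)=\sum_{i=1}^n\mathbb E\min(1,s/S_i)^{3/2},\qquad M(s)=\sum_{i=1}^n\mathbb E\min(1,s/S_i)=\sum_{i=1}^n\mathbb P(|U_i|\le s).$$

The ratio $N^2/M$ is a truncated version of the ratio in (2.1). With $\nu=d\log^2n$ and $\sup\emptyset=0$, define

$$r_n=\sup\{s>0:\ N(s)^2\le A\nu M(s)\}.$$

**Theorem 3.** *Assume* (A1) *and* (A2). *There is a constant $A$, depending only on $K$, such that the following holds for all $n\ge2$ and $d\ge1$. With probability at least $1-n^{-2}$, every $\beta$ with $C_{1/2}(\beta)\le C_{1/2}(\beta_0)$ satisfies $\|\beta-\beta_0\|\le r_n$. In particular this applies to $\hat\beta(1/2)$.*

**Corollary 2.** *Assume* (A1) *and* (A2), *and let $C$ denote constants depending only on $K$.*

(i) *Suppose that each $U_i$ is a centred normal scale mixture. Let $I_s$ be the Fisher information of the average error law convolved with $N(0,s^2)$. Then*

$$r_n\le\sup\{s>0:\ s^2\le Cd\log^2n/(nI_s)\}.$$

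(ii) *Suppose that $\mathbb E|U_i|\le1$ for at least $m$ indices, where $m\ge Cd^{3/4}n^{1/4}\log^{3/2}n$. Then*

$$r_n\le C\,(nd^3/m^4)^{1/6}\log n.$$

*If those $m$ errors vanish identically, then $r_n=0$.*

Part (i) is the Cramér–Rao rate up to a logarithm, with the density smoothed only at the scale of the estimation error itself. The benchmark $I_s$ is taken from Gupta, Lee and Price (2023). Their location estimator has a sharp constant for any symmetric law of finite variance, but their smoothing radius must be at least of order $n^{-1/13}$ times the standard deviation.

Part (ii) concerns the subset-of-signals model of Liang and Yuan (2020). Compton and Schramm (2026, Theorem 1.5) obtain this rate by a multiscale descent method under sub-Gaussian designs, and they prove a nearly matching lower bound. Their condition on $m$ and their error bound each carry a factor $\log^5(ndB/\delta)$, where $B$ is a known bound on $\|\beta_0\|$ and $\delta$ is the failure probability. The $L_{1/2}$ estimator has smaller logarithmic factors and needs no input other than the data.

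For a fixed unimodal density and $\nu/n\to0$, Theorem 3 also extends the peaked cases of Lai and Lee (2008) to growing $d$, up to logarithms. Indeed, $N(s)/n\ge\mathbb P(S_1\le s)=\mathbb P(|U_1|\le s)-2sf(s+)$. Hence $r_n=O\{(\nu/n)^{1/\zeta}\}$ at a pole $f(u)\sim c|u|^{\zeta-1}$, and $r_n=O\{(\nu/n)^{1/(2q+1)}\}$ at a peak with $q<1/2$.

## 4. A Reweighting Algorithm

Generically, every hyperplane through $d$ observations is a local minimizer of $C_{1/2}$. These minima can be made harmless by capping the weights of roughly the $\nu$ smallest residuals. Suppose that $\nu<n$, take any $\beta^{[0]}$, and repeat the following for $j=0,1,\dots$.

*Step 1.* Compute $e_i=Y_i-Z_i^{\mathrm T}\beta^{[j]}$. If at least $\nu$ of them vanish, stop and keep $\beta^{[j]}$ as all later iterates.

*Step 2.* Find $h>0$ such that $\sum_i(1-e_i^2/h^2)_+=\nu$.

*Step 3.* Let $\beta^{[j+1]}$ minimize $\sum_i\max(|e_i|,h)^{-3/2}(Y_i-Z_i^{\mathrm T}\beta)^2$.

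The idea of reweighting with a residual-dependent floor, analysed through a joint objective, follows Daubechies, DeVore, Fornasier and Güntürk (2010). For $p<1$ and sparse residuals, Peng, Kümmerle and Vidal (2022) prove local convergence. In our model the guarantee is global, under one more condition.

(A3) $\mathbb P(|Z_1^{\mathrm T}\theta|\le x)\le Kx$ for every unit vector $\theta$ and $x>0$.

Conditions (A1) and (A3) hold with an absolute constant $K$ in the location model, and for standard normal covariates with or without an intercept.

**Theorem 4.** *Assume* (A1)–(A3) *and $r_n<\infty$, with $A$ sufficiently large in terms of $K$. There are $c,C>0$, depending only on $K$, such that with probability at least $1-n^{-2}$, for every starting value and every $j$,*

$$\|\beta^{[j]}-\beta_0\|\le C\max\big\{r_n,\ e^{-cj/n^2}\|\beta^{[0]}-\beta_0\|\big\}.$$

## 5. Conclusion and Discussion

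Over scale mixtures with range $R$, the unavoidable cost of fixing the loss in advance is a factor of order $\log R$ in variance. Exponents tending to $1/2$ attain this order, whereas convexity costs a factor of at least order $R$. In finite samples, the exponent $1/2$ itself requires no knowledge of $R$.

The constants in Theorem 2(i) and (ii) are limits, and we claim no numerical accuracy for moderate $R$. Theorem 3 is an upper bound, and we do not claim that its logarithmic factor is sharp. Nor is the bound optimal for every error law: Corollary 2(ii) is silent when $m$ is below $n^{1/4}$, where Compton and Valiant (2024) still obtain a guarantee for location. Finally, unimodality is essential to our arguments. Densities with a trough, for which Lai and Lee maximize $C_p$ locally, are not covered.

## Appendix

The letters $c$ and $C$ denote positive constants whose values may change. They depend only on $k$ (and on $x$ in Theorem 2(ii)) in A.1 and A.2, and only on $K$ afterwards. In A.1 and A.2, integrals in $u$ and $y$ are over $(0,\infty)$, and we write

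$$g=k/k(0),\qquad g_\sigma(u)=g(u/\sigma),\qquad J=\int g'^2/g,\qquad a=\int u^{-1/2}|g'|\,du .$$

Then $\kappa=a^2/J$ and $\int g'^2=J/\gamma$. Also, $|g'(u)|\,du$ is a probability measure with tail function $g$ and finite mean.

### A.1. Proof of Theorem 1

We prove a more general inequality, which is needed again in A.2.

**Lemma 1.** *Let $G>0$ be continuous and nonincreasing on $[0,\infty)$, and let $H\ge0$ be continuous on $(0,\infty)$ with $\int H^2/G<\infty$. Let $\mu$ be a measure on $(0,\infty)$ of total mass $|\mu|\in(0,\infty)$, with $\int\sigma^{-1/2}d\mu<\infty$. Then*

$$\int\frac{\{\int\sigma^{-1}H(u/\sigma)\,d\mu\}^2}{\int G(u/\sigma)\,d\mu}\,du\le\frac{(\int\sigma^{-1/2}d\mu)^2}{|\mu|}\int\frac{H^2}G .$$

*Proof.* First let $\mu$ have atoms $\sigma_1>\dots>\sigma_j$ with masses $v_i$. Put $G_i=G(\cdot/\sigma_i)$, $H_i=\sigma_i^{-1}H(\cdot/\sigma_i)$ and $\alpha_i^2=\int H_i^2/G_i=\sigma_i^{-1}\int H^2/G$. We show by induction on $j$ that the left side is at most $(\sum v_i\alpha_i)^2/\sum v_i$. For $j=1$ there is equality.

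For the inductive step, put

$$\bar G=\sum_{i<j}v_iG_i,\quad\bar H=\sum_{i<j}v_iH_i,\quad v=\sum_{i<j}v_i,\quad\bar\alpha=v^{-1}\sum_{i<j}v_i\alpha_i .$$

The ordering of the scales gives $\bar\alpha\le\alpha_j$ and $\bar G\ge vG_j$. The induction hypothesis gives $\int\bar H^2/\bar G\le v\bar\alpha^2$. Pointwise,

$$\frac{(\bar H+v_jH_j)^2}{\bar G+v_jG_j}=\frac{\bar H^2}{\bar G}+v_j\frac{H_j^2}{G_j}-\frac{v_j\bar G}{\bar G+v_jG_j}\Big(\frac{H_j}{G_j}-\frac{\bar H}{\bar G}\Big)^2G_j .$$

We have $\bar G/(\bar G+v_jG_j)\ge v/(v+v_j)$. In $L^2(G_j\,du)$, the function $H_j/G_j$ has norm $\alpha_j$, while $\bar H/\bar G$ has norm at most $\bar\alpha$. By the triangle inequality, the integral of the last display is at most

$$v\bar\alpha^2+v_j\alpha_j^2-\frac{vv_j}{v+v_j}(\alpha_j-\bar\alpha)^2=\frac{(v\bar\alpha+v_j\alpha_j)^2}{v+v_j}.$$

This completes the induction.

For general $\mu$, replace $\sigma$ by finitely-valued functions $\sigma_{(l)}\to\sigma$ with $\sigma_{(l)}^{-1/2}\le1+\sigma^{-1/2}$. Apply dominated convergence to the denominator and to the right side. Apply Fatou's lemma to the numerator and to the outer integral. ∎

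Theorem 1 is the case $G=g$, $H=|g'|$ and $d\mu=k(0)\sigma^{-1}d\mathbb P$, since $I(k)=2k(0)J$.

### A.2. Proof of Theorem 2

Efficiency is unchanged when $f$ is multiplied by a constant. We may therefore write $f=\int g_\sigma\,d\mu$, with $\mu$ any nonzero finite measure on $[1,R]$. Put

$$D_\sigma=\int\psi(\sigma y)|g'(y)|\,dy,\qquad V_\sigma=\int\psi^2g_\sigma .$$

Then $\mathrm{eff}(\psi,f)=D^2/(QV)$, where $D=\int D_\sigma\,d\mu$, $V=\int V_\sigma\,d\mu$ and $Q=\int f'^2/f$. The Cauchy–Schwarz inequality gives $D_\sigma^2\le JV_\sigma/\sigma$.

For $f=g_\sigma+bg_R$ we have $|f'|\ge|g_\sigma'|$ and $f\le1+b$. Hence $Q\ge J/\{\gamma\sigma(1+b)\}$, and

$$\mathrm{eff}(\psi,g_\sigma+bg_R)\le\frac{1+b}{b}\cdot\frac{\gamma\sigma(D_\sigma+bD_R)^2}{JV_R}.\tag{A.1}$$

**Part (iii).** Write $\delta=2p-1$. For $\psi_p$ we have $D_\sigma=\sigma^{p-1}D_1\ge\sigma^{-1/2}D_1$ and $V_\sigma=\sigma^\delta V_1\le R^\delta V_1$. The lower bound follows from Lemma 1. The upper bound is (A.1) with $\sigma=b=1$, because $D_R\le D_1$.

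If $\psi$ is nondecreasing, then $0\le D_1\le D_R\le(JV_R/R)^{1/2}$, and (A.1) gives $8\gamma/R$. Finally,

$$\mathrm{eff}(\psi_p,k)=\frac{\delta\,(\int y^{p-1}|g'|)^2}{J\int y^\delta|g'|}.\tag{A.2}$$

This is at most $C\delta$ for $\delta\le1$, and it is asymptotic to $\kappa\delta$ as $\delta\downarrow0$. Since $\delta R^{-\delta}\le1/\Lambda$, the last assertion of (iii) follows.

**The upper bound in (i).** Write $\xi=\mathrm{eff}_R(\psi)$. We may assume that $\xi\ge\kappa/\Lambda$, and normalize $\psi$ so that $V_R=1$. Define

$$\bar g(x)=a^{-1}\int_x^\infty y^{-1/2}|g'(y)|\,dy,\qquad B(\sigma)=\int\psi(u)^2\,\bar g(u/\sigma)\,du .$$

The functions $y^{-1/2}$ and $1\{y>x\}$ are oppositely monotone, so Chebyshev's association inequality gives $\bar g\le g$. Hence $0\le B(\sigma)\le V_\sigma\le1$ on $[1,R]$.

By Tonelli's theorem, $B$ is absolutely continuous in $\log\sigma$, with derivative

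$$\dot B=a^{-1}\sigma\int\psi(\sigma y)^2y^{1/2}|g'(y)|\,dy .$$

The Cauchy–Schwarz inequality now yields $\sigma D_\sigma^2\le a^2\dot B$.

We test $\psi$ against two mixtures. The choice $f=g_\sigma$ gives $\kappa\dot B\ge\xi V_\sigma\ge\xi B$. For $\sigma\le R/\Lambda^4$, inequality (A.1) with $b=\Lambda$ and $D_R^2\le J/R$ gives

$$(\kappa\dot B)^{1/2}\ge\Big\{\frac{\xi\Lambda}{\gamma(1+\Lambda)}\Big\}^{1/2}-\frac1\Lambda .$$

Thus $\kappa\dot B\ge\{1-o(1)\}\,\xi\max(B,1/\gamma)$ for $0\le\log\sigma\le\Lambda-4\log\Lambda$, uniformly in $\psi$. Integration gives

$$\{1-o(1)\}\,\xi\Lambda\le\kappa\int_0^1\frac{dw}{\max(w,1/\gamma)}=\kappa(1+\log\gamma).$$

The matching lower bounds rest on the next lemma.

**Lemma 2.** *Let $\psi=\psi_R$ be nonnegative on $(0,\infty)$. Let $w=w_R:[1,R]\to[0,1]$ satisfy $|w(\sigma)-w(\sigma')|\le C|\log(\sigma/\sigma')|/\Lambda$, and put $\bar w=\max(w,1/\gamma)$. Suppose that, for some $z>0$ and uniformly on $[1,R]$,*

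$$V_\sigma\le w(\sigma)+o(1),\qquad\sigma D_\sigma^2\ge\{z-o(1)\}\,a^2\bar w(\sigma)/\Lambda .$$

*Then $\liminf\Lambda\,\mathrm{eff}_R(\psi)\ge\kappa z$.*

*Proof.* Take $\mu$ to be a probability measure. Set $P(E)=\int_E(\bar w/\sigma)^{1/2}d\mu$ and $P=P([1,R])$, so that $D^2\ge\{z-o(1)\}a^2P^2/\Lambda$. Fix $\epsilon\in(0,1/4)$. It suffices to show, uniformly in $\mu$, that

$$(QV)^{1/2}\le\{1+C\epsilon+o(1)\}J^{1/2}P.\tag{A.3}$$

Choose $s$ with $\mu[1,s)\le\epsilon\le\mu[1,s]$. Then $P\ge\epsilon(\gamma s)^{-1/2}$. One of the intervals $(\Lambda^js,\Lambda^{j+1}s]$, $1\le j\le\lceil1/\epsilon\rceil$, has mass at most $\epsilon$. Call it $(t,\Lambda t]$, and put

$$E_1=(0,s/\Lambda),\quad E_2=[s/\Lambda,t],\quad E_3=(t,\infty),\quad v=\mu(E_2),\quad b=\mu(\Lambda t,\infty).$$

Then $v+b\ge1-2\epsilon$, and $w=w(s)+o(1)$ on $E_2\cap[1,R]$. Therefore

$$V\le1+o(1),\qquad V\le w(s)v+b+2\epsilon+o(1).\tag{A.4}$$

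Let $f_j=\int_{E_j}g_\sigma\,d\mu$ and $T_j^2=\int f_j'^2/f$, so that $Q^{1/2}\le T_1+T_2+T_3$. Define $\gamma_\Lambda$ by $\int g'^2/g_\Lambda=J/\gamma_\Lambda$. By dominated convergence, $\gamma_\Lambda\to\gamma$.

*Narrow components.* For $\sigma\in E_1$ we have $f\ge(1-\epsilon)g_s\ge(1-\epsilon)g_{\Lambda\sigma}$. Minkowski's inequality and $\bar w\ge1/\gamma$ give

$$T_1\le\Big\{\frac J{(1-\epsilon)\gamma_\Lambda}\Big\}^{1/2}\int_{E_1}\sigma^{-1/2}d\mu\le\{1+C\epsilon+o(1)\}J^{1/2}P(E_1).$$

*Middle components.* If $v=0$ then $T_2=0$. Otherwise $f(u)\ge\int_{E_2}G(u/\sigma)\,d\mu$, where $G=g+(b/v)g_\Lambda$. By Lemma 1,

$$T_2^2\le\Big(\int_{E_2}\sigma^{-1/2}d\mu\Big)^2\int\frac{g'^2}{vg+bg_\Lambda}.$$

Under the probability density $g'^2/(Jg)$, the variable $X=g/g_\Lambda$ has mean $1/\gamma_\Lambda$. The last integral equals $J\,\mathbb E\{X/(vX+b)\}$, which is at most $J/(v+\gamma_\Lambda b)$ by Jensen's inequality. Since $\{w(s)v+b\}/(v+\gamma b)\le\bar w(s)$, the second bound in (A.4) gives

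$$T_2V^{1/2}\le\{1+C\epsilon+o(1)\}J^{1/2}P(E_2).$$

*Wide components.* By Lemma 1, $T_3^2\le J/t\le J/(\Lambda s)=o(P^2)$.

Adding the three bounds, and using $V\le1+o(1)$ for $T_1$ and $T_3$, proves (A.3). ∎

**The lower bound in (i).** Put $\delta=\lambda/\Lambda$, $u_*=R^{1/\lambda}$ and $\psi=(\delta/\gamma)^{1/2}\psi_R^*$. Let $w(\sigma)=\int_1^\sigma\psi^2$. Explicitly,

$$w(\sigma)=\gamma^{-1}\delta\log\sigma\quad(\sigma\le u_*),\qquad w(\sigma)=\gamma^{-1}(\sigma/u_*)^\delta\quad(\sigma\ge u_*).$$

Hence $w(R)=1$, and $dw/d\log\sigma=\sigma\psi(\sigma)^2=\delta\bar w(\sigma)\le\delta$.

Let $\Omega(u)=\int_0^u\psi^2$, so that $V_\sigma=\int\Omega(\sigma y)|g'(y)|\,dy$. We have $\Omega(1)=O(\Lambda^{-1}\log\Lambda)$, and $\Omega(\sigma y)\le\Omega(\sigma)+(y^\delta-1)_+$ for $\sigma\in[1,R]$. It follows that $V_\sigma\le w(\sigma)+o(1)$. Also,

$$D_\sigma\ge\psi(\sigma)\int_{1/\Lambda}^\infty y^{-1/2}\min(1,y)^{\delta/2}|g'(y)|\,dy=\{a-o(1)\}\psi(\sigma).$$

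Lemma 2 applies with $z=\lambda$.

**Part (ii).** Put $\delta=2p-1$, $\psi=(\delta R^{-\delta})^{1/2}\psi_p$ and $w(\sigma)=(\sigma/R)^\delta$. Uniformly on $[1,R]$, we have $V_\sigma\sim w(\sigma)$ and $\sigma D_\sigma^2\sim a^2\delta w(\sigma)$. Since $w\ge\bar w\min(1,\gamma R^{-\delta})$, Lemma 2 applies with $z=x\min(1,\gamma e^{-x})$.

In the other direction, (A.2) gives $\limsup\Lambda\,\mathrm{eff}_R(\psi_p)\le\kappa x$. Inequality (A.1) with $\sigma=1$ and $b=\Lambda$ gives the bound $\kappa\gamma xe^{-x}$.

Finally, (iii) and (A.2) show that $\Lambda\,\mathrm{eff}_R(\psi_p)\to0$ whenever $\delta\Lambda$ tends to 0 or to $\infty$. Passing to subsequences proves the assertion about $\sup_p$.

### A.3. Proof of Theorem 3

Note that $0<N\le M\le n$. If $A\nu\ge n$ then $r_n=\infty$, and there is nothing to prove. Taking $A$ large, we may thus assume that $\nu<n$ and that $n$ exceeds any given constant.

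Fix $\eta_1\ge2$, depending only on $K$, such that $\mathbb P(|Z_1^{\mathrm T}\theta|\le\eta_1/2-1)\ge2/3$ for all unit $\theta$. For $s>0$, a unit vector $\theta$ and $\eta\in[1/n,\eta_1]$, put $u_i=U_i/s$ and $x_i=Z_i^{\mathrm T}\theta$. With $\omega(v)=v/\max(|v|,\eta)^{3/2}$, define

$$X_{1i}=|u_i-x_i|^{1/2}-|u_i|^{1/2},\qquad X_{2i}=x_i\,\omega(x_i-u_i),\qquad X_{3i}=\{1-(u_i-x_i)^2/\eta^2\}_+ .$$

Write $\ell=\log n$ and $\Delta(s)=\{\nu M(s)\}^{1/2}+\nu$. Parts (b) and (c) below are used only for Theorem 4.

**Lemma 3.** *With probability at least $1-n^{-2}$, every $\|Z_i\|^2$ is at most $C\nu$, and the following hold simultaneously for all $s$, $\theta$ and $\eta$.*

(a) $cN(s)-C\Delta(s)\le\sum X_{1i}\le CN(s)+C\Delta(s)$.

(b) $\sum X_{2i}\ge cN(s)-C\Delta(s)-Cd\ell\eta^{-1/2}$.

(c) *If* (A3) *holds, then $\sum X_{3i}\le C\eta M(s)+Cd\ell$. At $\eta=\eta_1$ we have $\sum X_{3i}\ge cM(s)-Cd\ell$.*

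*Proof.* Condition on the $S_i$. Put $\tau_i=S_i/s$, $q_i=\min(1,1/\tau_i)$, $\hat N=\sum q_i^{3/2}$ and $\hat M=\sum q_i$.

*Means.* Drop the index $i$. The variable $u$ is uniform on $[-\tau,\tau]$. We take $\tau>0$, since the resulting bounds are immediate for $\tau=0$. For $x>0$,

$$\frac d{dx}\mathbb E(X_1\mid x)=\frac{(\tau+x)^{1/2}-|\tau-x|^{1/2}}{2\tau}\asymp\frac x{\max(x,\tau)^{3/2}},$$

$$\mathbb E(X_2\mid x)=\frac x{2\tau}\int_{|x-\tau|}^{x+\tau}\omega\ge\frac{x^2}{2\max(2x,2\tau,\eta_1)^{3/2}}.$$

The last inequality keeps only the upper half of the interval of integration. Both conditional means are even in $x$, and $\mathbb E(X_1\mid x)\asymp x^2/\max(|x|,\tau)^{3/2}$. By (A1),

$$cq^{3/2}\le\mathbb EX_1\le Cq^{3/2},\qquad\mathbb EX_2\ge cq^{3/2}.$$

Next, $\mathbb EX_3\le\mathbb P(|u-x|\le\eta)\le\eta/\tau$. Under (A3) the same probability is at most $K(\tau+\eta)\min(1,\eta/\tau)\le2K\eta$, so that $\mathbb EX_3\le C\eta q$. At $\eta=\eta_1$, the event $\{|u|\le1,\ |x|\le\eta_1/2-1\}$ gives $\mathbb EX_3\ge q/2$.

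*Higher moments.* We have $X_1^2\le\min(|x|,x^2/|u|)$. Given $x$, this minimum has mean at most $(1+x^2)q\log(e/q)$.

If $|u-x|\ge|x|/2$, then $X_2^2\le3\min(|x|,x^2/|u|)$. The complementary event requires $\tau>|x|/2$, and its contribution to $\mathbb E(X_2^2\mid x)$ is at most

$$\frac{x^2}{2\tau}\int_{|v|<|x|/2}\frac{dv}{\max(|v|,\eta)}\le C(1+x^2)\,q\log(e+n|x|).$$

Moreover $|X_1|\le|x|^{1/2}$, $|X_2|\le|x|\eta^{-1/2}$ and $\sum q_i\log(e/q_i)\le C\ell(\hat M+1)$. The tail bound in (A1) therefore gives, for all integers $j\ge2$,

$$\sum_i\mathbb E|X_{1i}|^j\le j!\,C^j\ell(\hat M+1),\qquad\sum_i\mathbb E|X_{2i}|^j\le j!\,C^j\eta^{-(j-2)/2}\ell(\hat M+1).$$

*Fixed parameters.* We use Bernstein's inequality (Boucheron, Lugosi and Massart (2013, Theorem 2.10)). For independent variables with $\sum\mathbb E|X_i|^j\le j!\,vb^{j-2}/2$ for all $j\ge2$, it states that $|\sum(X_i-\mathbb EX_i)|\le(2vy)^{1/2}+by$ with probability at least $1-2e^{-y}$. For variables in $[0,1]$ it implies

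$$\tfrac12\sum\mathbb EX_i-Cy\le\sum X_i\le2\sum\mathbb EX_i+Cy.\tag{A.5}$$

Take $y=C_1d\ell$, with $C_1$ large. At any fixed $(s,\theta,\eta)$ we obtain (a)–(c), with $\hat N,\hat M$ in place of $N,M$, outside an event of probability $6n^{-C_1d}$.

*Uniformity.* Outside an event of probability $n^{-3}$, every $|W_i|$ is at least $n^{-5}$ and every coordinate of every $Z_i$ is at most $C\ell$ in absolute value. Then $\|Z_i\|^2\le C\nu$ and $|x_i|\le n$.

Put $\epsilon=n^{-100}$. Each $\tau_i/(1+\tau_i)$ is nonincreasing in $s$ and lies in $[0,1]$. There is thus a set of at most $n/\epsilon+2$ scales such that every $s$ has a representative $s'$ with

$$\sum_i\Big|\frac{\tau_i}{1+\tau_i}-\frac{\tau_i'}{1+\tau_i'}\Big|\le\epsilon .$$

For each $i$, either $\min(\tau_i,\tau_i')\ge n^{25}$ or $|\tau_i-\tau_i'|\le8n^{-50}$. Combine these scales with $\epsilon$-nets for $\theta$ and $\eta$. The resulting net has at most $n^{Cd}$ points.

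In the first case $|u_i|,|u_i'|\ge n^{20}$, so all three summands are at most $2n^{-9}$ in absolute value at both parameter values. In the second case we use continuity. On $|x|\le n$, the function $X_1$ is $1/2$-Hölder with an absolute constant, and $X_2,X_3$ are Lipschitz in $(u,x,\eta)$ with constant $Cn^3$. Thus passing to the net changes each of the three sums, and also $\hat N$ and $\hat M$, by at most 1. A union bound gives uniformity.

*Removing the conditioning.* Let $\hat F(x)=\#\{i:S_i\le x\}$ and $F=\mathbb E\hat F$. Apply (A.5) with $y=6\ell$ to $\hat F$ and to its left limits at the points $\inf\{x:F(x)\ge j\}$, $1\le j<n$. By monotonicity, outside an event of probability $n^{-3}$,

$$F/2-C\ell\le\hat F\le2F+C\ell\quad\text{everywhere}.$$

Now $N(s)=\int_0^1F(sy^{-2/3})\,dy$ and $M(s)=\int_0^1F(s/y)\,dy$, and the same identities hold with hats. Hence the same inequalities relate $\hat N$ to $N$ and $\hat M$ to $M$. This proves the lemma. ∎

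For $s>r_n$ we have $N(s)^2>A\nu M(s)$. Therefore

$$M(s)\ge N(s)>A\nu,\qquad\Delta(s)\le2A^{-1/2}N(s).\tag{A.6}$$

Put $\Psi(s)=s^{1/2}N(s)$. For large $A$, part (a) yields

$$c\Psi(s)\le C_{1/2}(\beta_0+s\theta)-C_{1/2}(\beta_0)\le C\Psi(s),\qquad s>r_n.\tag{A.7}$$

The left side is positive, which proves Theorem 3.

### A.4. Proof of Corollary 2

For (i), we may take $S_i=\sigma_i\chi_i$, where $\chi_i^2$ is chi-squared with three degrees of freedom and independent of $\sigma_i$. Let $\sigma$ have the average law of the $\sigma_i$, and put $\tilde\sigma=(\sigma^2+s^2)^{1/2}$.

Since $\min\{1,s/(\sigma\chi)\}\ge(s/\tilde\sigma)\min(1,1/\chi)$, we have $N(s)\ge cns^{3/2}\,\mathbb E\tilde\sigma^{-3/2}$. Also, $M(s)\le n\,\mathbb E\min(1,s/\sigma)\le2^{1/2}ns\,\mathbb E\tilde\sigma^{-1}$. The smoothed law is the normal mixture with scale $\tilde\sigma$. Theorem 1 therefore gives $N(s)^2/M(s)\ge cns^2I_s$, and (i) follows.

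For (ii), Hölder's inequality gives $M\le n^{1/3}N^{2/3}$. Hence $N^2\le A\nu M$ implies $N\le T$, where $T=(A\nu)^{3/4}n^{1/4}$. For the $m$ given indices, $\mathbb ES_i=2\,\mathbb E|U_i|\le2$. Since $\min(1,s/S_i)\ge s/(s+S_i)$, Jensen's inequality gives $N(s)\ge m\{s/(s+2)\}^{3/2}$.

If $m\ge8T$, it follows that $r_n\le3(T/m)^{2/3}$, which is the stated bound. If those errors vanish, then $N(s)\ge m>T$ for every $s$, so $r_n=0$.

### A.5. Proof of Theorem 4

For $h\ge0$, let

$$\rho_h(v)=\inf_{y>h}\big(\tfrac34y^{1/2}+\tfrac14v^2y^{-3/2}\big),\qquad\tilde C(\beta)=\min_{h\ge0}\Big\{\sum_i\rho_h(Y_i-Z_i^{\mathrm T}\beta)-\tfrac34\nu h^{1/2}\Big\}.$$

The infimum is the value at $y=\max(|v|,h)$, so $\rho_h(v)\ge\rho_0(v)=|v|^{1/2}$. The derivative in $h$ of the expression in braces is

$$\tfrac38h^{-1/2}\Big\{\sum_i(1-e_i^2/h^2)_+-\nu\Big\}.$$

Thus Step 2 finds the minimizing $h$. Holding this $h$ and the values $y_i=\max(|e_i|,h)$ fixed gives a quadratic in $\beta$ that lies above $\tilde C$ and touches it at $\beta^{[j]}$. Step 3 minimizes this quadratic. Comparing with its minimum along any direction $\theta$, we get

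$$\tilde C(\beta^{[j]})-\tilde C(\beta^{[j+1]})\ge\frac{(\sum y_i^{-3/2}e_ix_i)^2}{4\sum y_i^{-3/2}x_i^2}.\tag{A.8}$$

In particular, $\tilde C$ never increases along the iterates.

Work on the event of Lemma 3, and let $\beta=\beta_0+s\theta$ with $s>r_n$. Put $\eta_0=c_0\nu/M(s)$, with $c_0$ a small constant. For large $n$, $\eta_0\in[1/n,\eta_1]$. By (c) and (A.6), $\sum X_{3i}<\nu$ at $\eta_0$ and $\sum X_{3i}>\nu$ at $\eta_1$. So the algorithm does not stop at $\beta$, and $\eta=h/s$ lies in $[\eta_0,\eta_1]$.

It follows that $d\ell\eta^{-1/2}\le C\Delta(s)$, and (b) gives $\sum X_{2i}\ge cN(s)$. We also have $\sum y_i^{-3/2}e_ix_i=-s^{-1/2}\sum X_{2i}$, $y_i\ge s\eta_0$ and $\sum x_i^2\le Cn\nu$. Since $N\ge(\nu M)^{1/2}$ and $M\le n$, the right side of (A.8) is at least

$$\frac{c\,s^{1/2}\eta_0^{3/2}N(s)^2}{n\nu}\ge\frac{c\,\nu\,\Psi(s)}{nM(s)}\ge\frac{c\,\Psi(s)}{n^2}.\tag{A.9}$$

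Let $\Phi(\beta)=\tilde C(\beta)-C_{1/2}(\beta_0)$. For $s>r_n$,

$$C_{1/2}(\beta)-\tfrac34\nu(\eta_1s)^{1/2}\le\tilde C(\beta)\le C_{1/2}(\beta).$$

With (A.6) and (A.7), this gives $c\Psi(s)\le\Phi(\beta)\le C\Psi(s)$. For $s\le r_n$, part (a), together with the monotonicity and continuity of $N$ and $M$, gives $\Phi(\beta)\le C\Psi(r_n)$, where $\Psi(0)=0$.

By (A.9), each step taken from outside the ball of radius $r_n$ multiplies $\Phi$ by at most $1-c/n^2$. Once an iterate has entered the ball, $\Phi$ stays at most $C\Psi(r_n)$. Writing $s_j=\|\beta^{[j]}-\beta_0\|$, we conclude that either $s_j\le r_n$ or

$$\Psi(s_j)\le C\max\{\Psi(r_n),\ e^{-cj/n^2}\Psi(s_0)\}.$$

Since $t^{1/2}\Psi(s)\le\Psi(ts)\le t^2\Psi(s)$ for $t\ge1$, the theorem follows.
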